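# Two Class Centers Transfer the Full Kernel Matrix of a ReLU Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational knowledge distillation trains a student to reproduce the pairwise similarities of a teacher. Qian, Li and Hu reduce its cost by matching only the similarities between examples and class centers. Their guarantee contains the Nyström errors of both networks, so it cannot certify any part of the kernel beyond rank $L$, the number of classes. We prove that ReLU layers need no such term. Consider any labeled distribution on the unit ball smoothed by Gaussian noise, and a teacher layer whose neurons are selective for the classes. For every student layer, the class-center loss and the full kernel loss are then equivalent in mean absolute error. The factor is polynomial in the teacher's width, and this dependence is necessary. It does not depend on the dimension, the student's width, the size of the weights, or the distances between neurons. Two distinct classes make almost every teacher selective. We also give a finite-sample version, a Frobenius-norm version for Gaussian inputs that is free of both widths, and a layerwise extension to deep networks.

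## 1 Introduction

Knowledge distillation (KD) trains one network, the student, with information taken from another, the teacher [9]. One useful kind of information is the kernel matrix $K$ of inner products between the features of all pairs of examples [12, 16]. With $n$ examples it has $n^2$ entries. Qian, Li and Hu [13] proposed the KDA algorithm, which matches only the $n\times L$ matrix $C$ of similarities between the examples and the $L$ class centers. Each network computes these landmark points in its own feature space. Their justification has the form

$$\|K_{\mathcal S}-K_{\mathcal T}\|_F\le 2\varepsilon+O(\|C_{\mathcal S}-C_{\mathcal T}\|_F),$$

where $\varepsilon$ has to bound the Nyström errors of both kernels.

This leaves open whether the *full* kernel is transferred. A Nyström approximation with $L$ landmarks has rank at most $L$. Hence $\varepsilon>0$ for every teacher of larger rank, even when the landmark loss is zero. For unconstrained features the gap is real: appending a feature with zero mean on every class changes $K$ and leaves $C$ unchanged.

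The features of a network are not unconstrained. In a ReLU layer, each column of $C$ is a *nonnegative* combination of the neurons, so their kinks cannot cancel. One column locates the hyperplanes of the neurons, and a second tells on which side each neuron is active. We show that this mechanism is stable with a linear rate, even if the teacher's neurons nearly coincide and the student is arbitrarily wide. Our contributions are as follows.

- For one ReLU layer, the landmark loss $\ell_C$ and the full kernel loss $\ell_K$ satisfy $\ell_C\le\ell_K\le\kappa\,\ell_C$, with no additive term (Theorem 1). The factor $\kappa$ is polynomial in the teacher's width and three nondegeneracy parameters. Two classes suffice for almost every teacher, whatever the rank of its kernel (Proposition 1).
- For Gaussian inputs and bias-free layers, we obtain a Frobenius-norm bound independent of both widths (Theorem 2). For sign-symmetric layers, one landmark gives an absolute constant.
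- For deep teachers satisfying a crossing condition, matching class-center similarities at every layer transfers the kernel of every layer, uniformly in the student's widths (Theorem 3).
- We show that selectivity, the polynomial dependence on width, and the supervision of earlier layers cannot be dropped (Section 4).

## 2 Related Work

### 2.1 Knowledge distillation

The methods of [12, 16] match similarities inside mini-batches. The closest work is [13], which introduces the loss studied here. Its bounds pay either for the Nyström errors or for the within-class spread of the features. Nielsen et al. [11] bound a linear representational dissimilarity by a distance between logits. Our results concern the Gram matrix itself and allow the feature dimension to exceed the number of outputs by any amount.

### 2.2 Nyström method

The Nyström method [17] reconstructs a kernel matrix from its similarities to landmarks. Cluster centers were proposed as landmarks in [19], and error bounds are developed in [7]. These results apply to arbitrary positive semidefinite matrices and therefore pay at least for the spectrum beyond rank $L$. We never form a low-rank approximation.

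### 2.3 Identification of networks and measures

Zhou, Ge and Jin [20] show that small loss forces an over-parameterized student with nonnegative output weights to match its teacher. They assume Gaussian inputs, absolute-value activations, no biases and separated teacher neurons, and they note that ReLU neurons are not identifiable in that setting. Our use of test functions and averaged student neurons follows their approach. Theorem 1 needs none of these four assumptions.

Alignment of individual neurons in deep networks is studied in [15, 18], and reconstruction from bent hyperplanes in [14]. Alignment does not fix a kernel, because it leaves scales and additional neurons free.

Lemma 1 combines three known ideas: nonnegative certificates that vanish on a sparse support [3], random projections of atomic measures [4], and cluster trees for colliding atoms [8]. For general measures, projections are known to control smooth test functions with a dimension-dependent Hölder exponent [1]. We need a linear and dimension-free bound for signed measures with few negative atoms. Theorem 2 uses the moment expansion of Gaussian losses [5] and subconvolutive weights, which are familiar from reproducing kernel Hilbert algebras [6].

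## 3 Full Kernel Matrix Transfer

Let $(x_0,y)$ have an arbitrary distribution with $x_0\in\mathbb R^d$, $|x_0|\le1$, and $\pi_l=\Pr(y=l)>0$ for $l=1,\dots,L$. The input is

$$x=x_0+s\xi,\qquad 0<s\le1,$$

where $\xi\sim N(0,I_d)$ is independent of $(x_0,y)$. Write $\bar x=(x,1)$ and $\sigma(t)=\max(t,0)$.

A neuron $\theta=(w,b)$ computes $\sigma_\theta(x)=\sigma(\theta\cdot\bar x)$, and a layer is a finite list of neurons. The coordinates of the $l$-th class center are $g_l(\theta)=\mathbb E[\sigma_\theta(x)\mid y=l]$. The kernel and the landmark similarities of a layer are

$$K(x,x')=\sum_\theta\sigma_\theta(x)\sigma_\theta(x'),\qquad C(x,l)=\sum_\theta g_l(\theta)\sigma_\theta(x).$$

For a student $\mathcal S$ and a teacher $\mathcal T$, put $\Delta K=K_{\mathcal S}-K_{\mathcal T}$ and $\Delta C=C_{\mathcal S}-C_{\mathcal T}$. With $(x',y')$ an independent copy of $(x,y)$, the two losses are

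$$\ell_K=\mathbb E|\Delta K(x,x')|,\qquad \ell_C=\sum_l\pi_l\,\mathbb E|\Delta C(x,l)|.$$

The second is the population KDA loss, with the absolute value in place of its smoothed version. Since $\Delta C(x,l)$ is the average of $\Delta K(x,x')$ over $x'$ in class $l$,

$$|\mathbb E\,\Delta K|\le\ell_C\le\ell_K.\tag{1}$$

Unless stated otherwise, $\lesssim$ hides an absolute constant.

### 3.1 A Slicing Inequality

Restricting a layer to a line reveals a one-dimensional projection of its neurons. This subsection shows how to recover smooth statistics from such projections.

We use the degree-one case of the Carbery–Wright inequality [2, Theorem 8]. If $F$ is an affine function of a log-concave random vector and $\mathbb EF^2>0$, then

$$\Pr\big(|F|\le t\,(\mathbb EF^2)^{1/2}\big)\lesssim t.\tag{2}$$

**Lemma 1.** *Let $z\sim N(0,I_{d-1})$ and $\bar z=(z,1)$. Let $\nu=\nu^+-\nu^-$, where $\nu^\pm$ are finitely supported nonnegative measures on $\mathbb R^d$ and $\nu^-$ is carried by a set $\mathcal A\ni0$ of at most $k$ points. Suppose that a random variable $\epsilon_z\ge0$ with mean $\epsilon$ satisfies*

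$$\Big|\int\phi(u\cdot\bar z)\,d\nu(u)\Big|\le\epsilon_z\operatorname{Lip}(\phi')$$

*for all $\phi\in C^{1,1}$ supported in $[-10,10]$. Put $r_0=1/(8k^2)$. Then every $\psi\in C^{1,1}(\mathbb R^d)$ that vanishes for $|u|\ge r_0/2$ satisfies*

$$\Big|\int\psi\,d\nu\Big|\lesssim k^{10}\operatorname{Lip}(\nabla\psi)\,\epsilon .$$

*Proof.* Note that $\mathbb E(v\cdot\bar z)^2=|v|^2$ for every $v$.

*Step 1: the positive mass stays near $\mathcal A$.* Cut $[-10,10]$ at the points $v\cdot\bar z$, $v\in\mathcal A$. On each resulting interval $[t_1,t_2]$ let

$$\phi(t)=(t-t_1)^2(t_2-t)^2/(t_2-t_1)^2,$$

and let $\phi=0$ elsewhere. Then $\operatorname{Lip}(\phi')\le2$, and $\phi$ vanishes on the projection of $\mathcal A$. On each interval, $\phi$ is at least a quarter of the squared distance to the nearer endpoint. Therefore

$$\int h\,d\nu^+\le8\epsilon,\qquad h(u)=\mathbb E\Big[1_{|u\cdot\bar z|\le9}\min\big(1,\min_{v\in\mathcal A}|(u-v)\cdot\bar z|^2\big)\Big].$$

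For $|u|\le4$, let $v(u)$ be a nearest point of $\mathcal A$ and set $e_z(u)=|(u-v(u))\cdot\bar z|$. For $|u|>4$, set

$$e_z(u)=1_{|u\cdot\bar z|\le1}\min\big(1,\min_{v\in\mathcal A,\,|v|>1}|(u-v)\cdot\bar z|\big).$$

Then $e_z=0$ on $\mathcal A$. We claim that $\mathbb Ee_z(u)^2\lesssim k^2h(u)$ for all $u$.

Let $|u|\le4$. By Chebyshev's inequality and (2), with probability at least $1/2$ we have $|u\cdot\bar z|\le9$ and $|(u-v)\cdot\bar z|\gtrsim|u-v|/k$ for all $v\in\mathcal A$. Since $|u-v(u)|\le4$, the claim follows.

Now let $u=(u',u_0)$ with $|u|>4$. If $u'=0$, then $e_z(u)=0$. Otherwise put $Y=u\cdot\bar z\sim N(u_0,|u'|^2)$, and let $\rho$ be the maximum of its density on $[-1,1]$. The density is at least $\rho/2$ on some unit interval $I\subset[-2,2]$. Indeed, if $|u_0|\ge2$, take $[1,2]$ or $[-2,-1]$, on the side of $u_0$. If $|u_0|<2$, then $|u'|^2>12$ and the density varies by a factor less than $2$ on $[-2,2]$.

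Let $Q$ be the log-concave law of $z$ under which $Y$ is uniform on $[-2,2]$ and the component orthogonal to $u'$ is an independent standard Gaussian. The true law is at least $2\rho Q$ on $\{Y\in I\}$ and at most $4\rho Q$ on $\{|Y|\le1\}$. Put

$$\|v\|_Q^2=\mathbb E_Q(v\cdot\bar z)^2,\qquad \delta=\min\big(1,\min_{v\in\mathcal A}\|u-v\|_Q\big).$$

Since $Q(Y\in I)=1/4$, inequality (2) and a union bound give $h(u)\gtrsim\rho\delta^2/k^2$.

Write $u-v=\lambda u+p$, where $p=(p',p_0)$ and $p'\perp u'$. Then $\|u-v\|_Q^2=\frac43\lambda^2+|p|^2$. Thus $\|u-v\|_Q\le1/2$ implies $|v|\ge|u|/2-1/2>1$. So either $\delta>1/2$, or $\delta$ is attained at a point with $|v|>1$. In both cases $\mathbb Ee_z(u)^2\le16\rho\delta^2$. This proves the claim, and hence

$$\mathbb E\int e_z^2\,d\nu^+\lesssim k^2\epsilon.\tag{3}$$

*Step 2: mass and first moment of a cluster.* For $A\subset\mathcal A$, let $V_A=\{|u|\le4:v(u)\in A\}$. Fix $v_A\in A$ and put

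$$m_A=\nu(V_A),\qquad p_A=\int_{V_A}(u-v_A)\,d\nu.$$

For $0<r\le r_0$, call $A$ an *$r$-cluster* if it lies within $kr_0$ of the origin, has diameter at most $kr$, and has distance at least $r$ from $\mathcal A\setminus A$. We show that every $r$-cluster satisfies

$$|m_A|\lesssim k^6\epsilon/r^2,\qquad |p_A|\lesssim k^8\epsilon/r.\tag{4}$$

Let $q=cr/k^2$ for a small absolute $c>0$. By (2), (3) and Markov's inequality, each of the following events has probability at least $7/8$, so some $z$ satisfies all four:

- $|(v-v')\cdot\bar z|\ge4q$ for all $v\in A$ and $v'\in\mathcal A\setminus A$;
- $|(v-v_A)\cdot\bar z|\le4k^2r$ and $|v\cdot\bar z|\le1/2$ for all $v\in A$;
- $\epsilon_z+\int e_z^2\,d\nu^+\lesssim k^2\epsilon$;
- $|p_A\cdot\bar z|\gtrsim|p_A|$.

By mollifying an indicator, choose $\chi:\mathbb R\to[0,1]$ equal to $1$ within distance $q$ of the projection of $A$ and to $0$ beyond distance $2q$, with $|\chi'|\lesssim1/q$ and $|\chi''|\lesssim1/q^2$. Its support lies in $[-1,1]$.

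Let $\lambda$ be an affine function with $|\lambda|\le\Lambda$ on this support. Then $|\lambda'|\le\Lambda/q$, and $\phi=\chi\lambda$ has $\operatorname{Lip}(\phi')\lesssim\Lambda/q^2$. Moreover, for all $u$,

$$|\phi(u\cdot\bar z)-1_{V_A}(u)\lambda(u\cdot\bar z)|\le2\Lambda e_z(u)^2/q^2.$$

For $u\in V_A$, the left side is zero unless $e_z(u)>q$, and it is at most $\Lambda(1+e_z(u)/q)$. For $u\notin V_A$, it is at most $\Lambda$ and is zero unless $e_z(u)\ge2q$. When $|u|>4$, this last statement uses that $A$ lies in the unit ball.

Integrating, and recalling that $e_z=0$ on $\mathcal A$, we obtain

$$\Big|\int_{V_A}\lambda(u\cdot\bar z)\,d\nu\Big|\lesssim\Lambda k^6\epsilon/r^2.$$

Take first $\lambda=1$, and then $\lambda(t)=t-v_A\cdot\bar z$ with $\Lambda\lesssim k^2r$. This gives (4).

*Step 3: summing over scales.* Assume $\operatorname{Lip}(\nabla\psi)=1$, and let $P_A$ be the first-order Taylor polynomial of $\psi$ at $v_A$. Join points of $\mathcal A$ at distance less than $r_0$. The component $A_0$ of the origin is an $r_0$-cluster, and $\psi$ vanishes outside $V_{A_0}$. Take $v_{A_0}=0$. Since $|\psi(0)|\le r_0^2$ and $|\nabla\psi(0)|\le r_0$, (4) gives $|\int_{V_{A_0}}P_{A_0}\,d\nu|\lesssim k^8\epsilon$.

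Delete the edges of a minimum spanning tree of $A_0$ in order of decreasing length. Deleting an edge of length $r$ splits a component $A$ into two parts. Each part $B$ is an $r$-cluster: its remaining edges have length at most $r$, and minimality of the tree gives the separation. By (4),

$$\Big|\int_{V_B}(P_B-P_A)\,d\nu\Big|\le(kr)^2|m_B|+kr|p_B|\lesssim k^9\epsilon.$$

Fewer than $2k$ parts arise, and the last ones are singletons. Finally, by (3),

$$\sum_{v\in A_0}\Big|\int_{V_{\{v\}}}(\psi-P_{\{v\}})\,d\nu\Big|\le\int_{|u|\le4}|u-v(u)|^2\,d\nu^+\lesssim k^2\epsilon.$$

These terms telescope to $\int\psi\,d\nu$. ∎

We also need that the noise makes neurons depend smoothly on their parameters.

**Lemma 2.** *Let $B\ge1$. On $\{1/2\le|w|\le2,\ |b|\le B\}$, the map $\theta\mapsto\sigma_\theta\in L^1$ is differentiable. Its derivative has norm at most $2$ and is $O(B^2/s)$-Lipschitz.*

*Proof.* The derivative is $v\mapsto1_{\theta\cdot\bar x>0}\,v\cdot\bar x$, and $\mathbb E(v\cdot\bar x)^2\le3|v|^2$. It suffices to compare it at $\theta$ and $\theta+\delta$ for $|\delta|\le1/4$.

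Put $Y=\theta\cdot\bar x$, and let $x^*=x-Yw/|w|^2$ be the projection of $x$ on the hyperplane of $\theta$. The two indicators differ only if $|Y|\le|\delta\cdot\bar x|$, which implies $|Y|\le2|\delta\cdot\bar x^*|$. Given $x_0$ and $x^*$, the density of $Y$ is at most $1/s$. For a unit vector $v$, the $L^1$ difference is therefore at most

$$\frac4s\,\mathbb E\Big[|\delta\cdot\bar x^*|\big(|v\cdot\bar x^*|+4|\delta\cdot\bar x^*|\big)\Big]\lesssim B^2|\delta|/s.\qquad∎$$

### 3.2 Gram Matrix Transfer

Let $0<\tau,\eta\le1$. Consider a neuron with $w\ne0$, rescaled so that $|w|=1$. It is *$\tau$-visible* if $\Pr(|\theta\cdot\bar x|\le s)\ge\tau$, that is, if its hyperplane passes through the data. It is *$\eta$-selective* if

$$\sum_l\pi_l\,|\alpha g_l(\theta)+\beta g_l(-\theta)|\ge\eta\max(|\alpha|,|\beta|)\qquad\text{for all }\alpha,\beta\in\mathbb R.$$

Selectivity says that the class centers distinguish the neuron from its mirror image.

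**Theorem 1.** *There is an absolute constant $c_0$ with the following property. If the teacher has $k$ neurons, each $\tau$-visible and $\eta$-selective, then every student satisfies*

$$\ell_C\le\ell_K\le\kappa\,\ell_C,\qquad \kappa=\Big(\frac{2k}{s\tau\eta}\Big)^{c_0}.$$

*Proof.* In this proof, $\lesssim$ hides a factor $(2k/(s\tau\eta))^{O(1)}$. Call a function *regular* if its values, its gradient and the Lipschitz constant of its gradient are all $\lesssim1$. Write

$$\Delta[\Psi]=\sum_{\theta\in\mathcal S}\Psi(\theta)-\sum_{\theta\in\mathcal T}\Psi(\theta).$$

Let $\theta_a=(w_a,b_a)$ be the $a$-th teacher neuron rescaled to $|w_a|=1$. Visibility and Chebyshev's inequality give $|b_a|\lesssim1$.

*Step 1: lines normal to a teacher neuron.* Fix $a$. Given $x_0$, let $x_*$ be its projection on the hyperplane of $\theta_a$, and put $t_0=\theta_a\cdot\bar x_0/s$. Then $x=x_*+s(tw_a+z)$, where $t\sim N(t_0,1)$ and $z$ is an independent standard Gaussian in $w_a^\perp$.

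Let $\varphi$ be the standard normal density. On $[-10,10]$, the density of $t$ is at least $\varphi(|t_0|+10)$, which is at least an absolute constant times $\Pr(|t|\le1\mid x_0)^2$. By Jensen's inequality, its mean over $x_0$ is at least a constant times $\tau^2$. We can therefore fix an $x_0$ for which

$$\sum_l\pi_l\,\mathbb E_z\int_{-10}^{10}\big|\Delta C(x_*+s(tw_a+z),l)\big|\,dt\lesssim\ell_C.\tag{5}$$

For $u=(u',u_0)\in w_a^\perp\times\mathbb R$, define

$$\theta_a(u)=(w_a-u',\ b_a+u'\cdot x_*-su_0),\qquad\text{so that}\qquad\theta_a(u)\cdot\bar x=s(t-u\cdot\bar z).$$

A neuron $\theta$ with $\gamma(\theta):=w\cdot w_a\ne0$ equals $\gamma\,\theta_a(u)$ for exactly one $u$, namely

$$u_a(\theta)=-\gamma^{-1}\big(w-\gamma w_a,\ \theta\cdot\bar x_*/s\big).$$

For compactly supported $\phi\in C^{1,1}$, integration by parts along the line gives

$$\int\phi''(t)\,\sigma_\theta(x)\,dt=s|\gamma|\,\phi(u_a(\theta)\cdot\bar z).$$

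The integral is zero if $\gamma=0$, and such neurons are omitted from the next two steps.

Let $\nu_l$ put mass $|\gamma|g_l(\theta)$ at $u_a(\theta)$ for each student neuron, and the negative of this mass for each teacher neuron. Since $g_l\ge0$, only the teacher contributes negative atoms. Thus Lemma 1 applies, with $\epsilon_z$ equal to $1/s$ times the inner integral in (5). For every regular $\psi$ that vanishes for $|u|\ge r_0/2$, we get

$$\sum_l\pi_l\,\big|\Delta[\,|\gamma|\,g_l\,(\psi\circ u_a)]\big|\lesssim\ell_C.\tag{6}$$

*Step 2: separating the two orientations.* By selectivity and the Hahn–Banach theorem in $L^1(\pi)$, there are numbers $|\lambda_l^\pm|\le1/\eta$ such that the functions $G_\pm=\sum_l\pi_l\lambda_l^\pm g_l$ satisfy $G_\pm(\pm\theta_a)=1$ and $G_\pm(\mp\theta_a)=0$. By Lemma 2, the matrix

$$H(u)=\big(G_j(i\,\theta_a(u))\big)_{i,j\in\{+,-\}}$$

is regular on $|u|\le1$, and $H(0)=I$. Choose $r\le r_0$, the same for all $a$, with $1/r\lesssim1$ and $\|H(u)-I\|\le1/2$ for $|u|\le r$. Then $H^{-1}$ is regular on that ball.

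Let $\Psi$ be positively homogeneous of degree two and vanish unless $\gamma\neq0$ and $|u_a(\theta)|<r/2$. Suppose that both functions $u\mapsto\Psi(\pm\theta_a(u))$ are regular. Define regular functions by

$$(\psi_+,\psi_-)^\top=H(u)^{-1}\big(\Psi(\theta_a(u)),\Psi(-\theta_a(u))\big)^\top.$$

By homogeneity, $\Psi=|\gamma|\sum_jG_j\,(\psi_j\circ u_a)$. So (6) gives

$$|\Delta[\Psi]|\lesssim\ell_C.\tag{7}$$

*Step 3: neurons near the teacher.* Fix a smooth radial function $\beta$ with values in $[0,1]$ and $\beta(0)=1$, vanishing for $|u|\ge1/2$. Let $\beta_a(\theta)=\beta(u_a(\theta)/r)$, with value zero when $w\cdot w_a=0$. Put

$$\chi_a=\beta_a\prod_{a'<a}(1-\beta_{a'}),\qquad \chi=\sum_a\chi_a=1-\prod_a(1-\beta_a).$$

These functions are invariant under nonzero scaling. They take values in $[0,1]$, and $\chi=1$ at every teacher neuron.

Each $u\mapsto\beta_{a'}(\theta_a(u))$ is regular on $|u|\le1$, because $|w\cdot w_{a'}|\ge|w|/\sqrt2\ge1/2$ wherever $|u_{a'}|\le1$. The product $\chi_a(\theta_a(u))$ is regular too, since it has at most $k$ factors, all in $[0,1]$.

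For a measurable $\alpha$ with $|\alpha|\le1$, let

$$\Psi_\alpha(\theta)=\mathbb E[\alpha(x,x')\sigma_\theta(x)\sigma_\theta(x')].$$

By Lemma 2, $\Psi_\alpha(\pm\theta_a(u))$ is regular on $|u|\le1$. Apply (7) to $\chi_a\Psi_\alpha$ and sum over $a$:

$$|\Delta[\chi\Psi_\alpha]|\lesssim\ell_C.\tag{8}$$

*Step 4: all other neurons.* We have $|\Psi_\alpha|\le\Psi_1$, and $1-\chi$ vanishes on the teacher. Hence, by (1) and (8),

$$|\Delta[(1-\chi)\Psi_\alpha]|\le\Delta[(1-\chi)\Psi_1]=\mathbb E\,\Delta K-\Delta[\chi\Psi_1]\lesssim\ell_C.$$

For $\alpha=\operatorname{sign}\Delta K$, we conclude that $\ell_K=\Delta[\Psi_\alpha]\lesssim\ell_C$. ∎

Theorem 1 assumes nothing about the student. In particular, within any family of students, such as those of a prescribed small width, a minimizer of $\ell_C$ minimizes $\ell_K$ up to the factor $\kappa$.

Now take $n$ independent examples. Let $\hat\ell_K$ and $\hat\ell_C$ be the two losses under their empirical distribution. Thus $\hat\ell_K$ is the mean absolute entry of the $n\times n$ difference of Gram matrices, and $\hat\ell_C$ uses the empirical class centers.

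**Corollary 1.** *Let $R^2=2+s^2d$. Under the assumptions of Theorem 1, with probability at least $1-\delta$, all students simultaneously satisfy*

$$\max(\ell_K,\hat\ell_K)\le\kappa\Big(\hat\ell_C+O\big(MR^2\delta^{-2}\sqrt{L/n}\big)\Big),\qquad M=\sum_{\theta\in\mathcal S}|\theta|^2+\sum_{\theta\in\mathcal T}|\theta|^2.$$

*Proof.* Let $P$ and $P_n$ denote population and empirical averages. Let $\mathcal F$ be the absolutely convex hull of $\{\sigma_\theta:|\theta|\le1\}$, and put

$$Z=\sup_{f\in\mathcal F}\big|(P_n-P)|f|\big|+\sum_l\sup_{f\in\mathcal F}\big|(P_n-P)(1_{y=l}f)\big|.$$

Composition with a 1-Lipschitz map that fixes zero increases a Rademacher average by a factor of at most two [10, Theorem 4.12]. Taking the absolutely convex hull does not change it. Symmetrization thus reduces each term to linear functions, and

$$\mathbb EZ\lesssim\frac R{\sqrt n}+\sum_l\sqrt{P(1_{y=l}|\bar x|^2)/n}\lesssim R\sqrt{L/n}.$$

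For every $x'$, the function $\Delta K(\cdot,x')$ lies in $M|\bar x'|\mathcal F$. Its empirical average against $1_{y'=l}$ therefore lies in $MP_n(1_{y=l}|\bar x|)\mathcal F$. Replacing $P_n$ by $P$, first in $x$ and then in $(x',y')$, changes either loss by at most $MZ(P_n|\bar x|+R)$. Apply Markov's inequality to $Z$ and to $P_n|\bar x|$, and then Theorem 1. ∎

The Frobenius loss of [13] is controlled as well, since $n^{-2}\|K_{\mathcal S}-K_{\mathcal T}\|_F^2\le M\max_i|\bar x_i|^2\,\hat\ell_K$.

### 3.3 Number of Landmarks

Every neuron with $w\ne0$ is visible for some $\tau>0$. The next result shows that selectivity is also a mild condition. Let $m_l=\mathbb E[x\mid y=l]$.

**Proposition 1.** *(a) A neuron with $|w|=1$ is $\eta$-selective if $\sum_l\pi_l\,\sigma(\pm\theta\cdot\bar m_l)\ge\eta$ for both signs. So it suffices that class means lie on both sides of its hyperplane.*

*(b) If two classes have different input distributions, then almost every neuron is $\eta$-selective for some $\eta>0$.*

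*Proof.* We have $g_l(\theta)-g_l(-\theta)=\theta\cdot\bar m_l$. If $|\alpha|\ge|\beta|$, then $|\alpha g_l(\theta)+\beta g_l(-\theta)|\ge|\alpha|\,\sigma(\theta\cdot\bar m_l)$. The other case is symmetric, which proves (a).

For (b), call the classes $1$ and $2$. It suffices that the determinant

$$g_1(\theta)g_2(-\theta)-g_2(\theta)g_1(-\theta)=g_2(\theta)\,\theta\cdot\bar m_1-g_1(\theta)\,\theta\cdot\bar m_2$$

is nonzero. It is odd and real analytic on $\{w\ne0\}$, so it vanishes either on a null set or identically. In the second case, since $g_1>0$, every hyperplane through $m_1$ contains $m_2$. Then $m_1=m_2$, and consequently $g_1=g_2$. Differentiating twice in $b$ shows that the two classes have the same one-dimensional marginals. They therefore have the same distribution, a contradiction. ∎

Thus two class centers determine the kernel of almost every teacher, of any width, among all student layers.

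For Gaussian inputs and no biases, the dependence on the teacher can be removed altogether. The next theorem uses its own data model. Write $\|\Delta K\|_2^2=\mathbb E\,\Delta K^2$ and $\|\Delta C\|_2^2=\sum_l\pi_l\mathbb E\,\Delta C(x,l)^2$ for the population Frobenius norms.

**Theorem 2.** *Let $x\sim N(0,I_d)$, let $y$ be jointly distributed with $x$ in any way, and let both layers have zero biases and arbitrary widths.*

*(a) If $\sum_l\pi_lm_lm_l^\top\succeq\beta I$ with $\beta>0$, then $\|\Delta K\|_2\lesssim\beta^{-1/2}\|\Delta C\|_2$.*

*(b) If the neurons of both layers come in pairs $\pm w$, then $\|\Delta K\|_2\lesssim\|\Delta C\|_2$, even for $L=1$.*

*Proof.* Let $\nu$ be the signed measure on the unit sphere with mass $|w|^2$ at $w/|w|$ for each student neuron, and mass $-|w|^2$ for each teacher neuron. Put

$$F(x)=\int|w\cdot x|\,d\nu,\quad G(x,x')=\int|w\cdot x||w\cdot x'|\,d\nu,\quad V(x)=\int|w\cdot x|\,w\,d\nu,\quad N=\int ww^\top d\nu.$$

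Then

$$4\Delta K=G+V(x)\cdot x'+V(x')\cdot x+x^\top Nx'.$$

For unit vectors with $w\cdot w'=t$, we have

$$\mathbb E|w\cdot x||w'\cdot x|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{j\ge0}a_jt^{2j}.$$

The second derivative is $\frac2\pi(1-t^2)^{-1/2}$, so $a_j\asymp(j+1)^{-5/2}$. In each product $a_ia_{j-i}$, one index is at least $j/2$. Hence $\sum_ia_ia_{j-i}\lesssim a_j$.

Let $q_j=\|\int w^{\otimes2j}d\nu\|^2\ge0$. Then $\|F\|_2^2=\sum_ja_jq_j$, and

$$\|G\|_2^2=\sum_j\Big(\sum_ia_ia_{j-i}\Big)q_j\lesssim\|F\|_2^2,\qquad \|N\|_F^2=q_1\lesssim\|F\|_2^2.$$

Therefore $\|\Delta K\|_2\lesssim\|F\|_2+\|V\|_2$.

The even part of $4\Delta C(\cdot,l)$ is $U_l(x)=\mathbb E_{x'}[G(x,x')\mid y'=l]+V(x)\cdot m_l$. Since $\sum_l\pi_lU_l=\sqrt{2/\pi}\,F$, we get $\|F\|_2\lesssim\|\Delta C\|_2$. In case (b), $V=0$ and the proof is complete. In case (a), $\beta\le1$ and

$$\beta\|V\|_2^2\le\sum_l\pi_l\|V\cdot m_l\|_2^2\le2\sum_l\pi_l\|U_l\|_2^2+2\|G\|_2^2\lesssim\|\Delta C\|_2^2.\qquad∎$$

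### 3.4 Deep Networks

We return to smoothed inputs. A network of depth $J$ has features $f^0=x$ and $f^j=\sigma(\Theta_j\bar f^{j-1})$. Let $\ell_K^j$ and $\ell_C^j$ be the losses at layer $j$. The inputs of a later layer need not have a density, so we need a condition that replaces visibility.

Fix a teacher layer $j$. Let $h=f_{\mathcal T}^{j-1}$, and let $z_a=\theta_a\cdot\bar h$ be its pre-activations. The neurons of the earlier layers cut $\mathbb R^d$ into closed, full-dimensional convex polyhedra on which $h$ is affine. We call them *regions*.

Say that $z_a$ *splits* a convex set if it takes both signs there and no other $z_b$ agrees there with a nonzero multiple of $z_a$. Two regions are *adjacent for $a$* if their intersection has dimension $d-1$ and is split by $z_a$. The neuron $a$ is *rigid* if there is a family of regions such that:

- each of them is split by $z_a$;
- the family is connected under adjacency for $a$;
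- the coordinates of $\bar h$ are linearly independent on its union.

First-layer neurons with distinct hyperplanes are rigid. So is any neuron that splits a region on which the Jacobian of $h$ has full row rank. For general widths, linear independence holds if, for each coordinate of $h$, the union contains a wall across which only that coordinate has a kink. This is a crossing condition of the kind used in [14].

In this subsection $g_l(\theta)=\mathbb E[\sigma(\theta\cdot\bar h)\mid y=l]$. A neuron is *selective* if the vectors $(g_l(\theta))_l$ and $(g_l(-\theta))_l$ are linearly independent. As in Proposition 1(a), it suffices that the class means of its pre-activation take both signs.

**Theorem 3.** *Suppose that every teacher neuron is rigid and selective. For every $M$ there is a constant $\kappa'$, depending only on $M$, the teacher and the data distribution, with the following property. Every student of depth $J$, of any widths, with $\|\Theta_j\|_F\le M$ for all $j$ satisfies*

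$$\max_j\ell_K^j\le\kappa'\big(\max_j\ell_C^j\big)^{36^{-J}}.$$

*In particular, zero landmark loss at all layers forces equal kernels at all layers.*

*Proof.* Constants may now depend on $M$, the teacher and the data. Fix a layer, and suppose first that the student's neurons act on the teacher's input $h$, with $\sum|\theta|^2\lesssim1$. Let $\epsilon\lesssim1$ be their landmark loss. Put $\mu=\sum|\theta|^2\delta_{\theta/|\theta|}$ and $\bar g=\sum_l\pi_lg_l$.

Intersect all regions with a cube large enough to preserve rigidity. The input density is bounded below on this cube. The functions $z_a$ subdivide the regions into *cells*. For a unit vector $\theta$, write $z=\theta\cdot\bar h$ and define

$$\delta(\theta)^2=\max_{\text{cells }Q}\min\Big(\int_Qz_+,\int_Qz_-\Big).$$

*Step 1: few student neurons cut a cell.* For a convex subset $X$ of a region, let

$$D_X[F]=\int_X\int_X\Big(F(x)+F(x')-2F\big(\tfrac{x+x'}2\big)\Big)\,dx\,dx'.$$

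Then $|D_X[F]|\lesssim\mathbb E|F|$. Write $D_X(\theta)=D_X[\sigma(z)]$. Its integrand is $\min(|z(x)|,|z(x')|)$ when the two signs differ, and zero otherwise. So $D_X(\theta)$ is even, is Lipschitz in $z|_X$, and satisfies

$$\int_Xz_+\int_Xz_-\lesssim D_X(\theta)\lesssim\min\Big(\int_Xz_+,\int_Xz_-\Big).$$

For a cell $Q$, $D_Q$ vanishes on every teacher neuron. Applying it to $\sum_l\pi_l\Delta C(\cdot,l)$ gives $\int\bar gD_Q\,d\mu\lesssim\epsilon$. Since $\bar g\gtrsim\delta^2$ and $\sum_QD_Q\gtrsim\delta^4$,

$$\int\delta^6\,d\mu\lesssim\epsilon,\qquad\text{and hence}\qquad\int\delta\,d\mu\lesssim\epsilon^{1/6}.\tag{9}$$

*Step 2: an alternative on each region $R$.* We claim that one of the following holds:

(i) $\min(\int_Rz_+,\int_Rz_-)\lesssim\delta^2$;

(ii) $\sup_R|z-\gamma z_b|\lesssim\delta$ for some $b$ and some $\gamma\in\mathbb R$.

It suffices to prove this for all affine $z$ with $\sup_R|z|=1$, with $\delta$ computed from the cells of $R$ only. The general case follows by scaling. By compactness, we may work near a fixed $z^0$.

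If $z^0$ takes both signs on a cell, then $\delta\gtrsim1$ nearby and (i) holds. If $z^0$ has one sign on $R$, then that sign dominates on every cell for nearby $z$, and summing over cells gives (i).

Otherwise $z^0$ takes both signs on $R$ but on no cell, so it is a multiple of some $z_b$. Choose a small box around a point of its hyperplane that meets only two cells, with coordinates $(t,x')$ where $t=z^0$. A nearby $z$ has the form $\gamma(t-\lambda(x'))$, with $\gamma$ close to $1$ and $\lambda$ affine and small. Its mass of the wrong sign in the box is $\frac\gamma2\int\lambda^2dx'\le2\delta^2$. Norms on affine functions are equivalent, so (ii) follows.

*Step 3: propagation.* Fix $a$ and put $\hat\theta_a=\theta_a/|\theta_a|$. In one region $R$ of its family, choose a ball $B_a$ on which $z_a$ changes sign and no other $z_b$ does. We claim that

$$D_{B_a}(\theta)\lesssim\delta(\theta)\qquad\text{or}\qquad\min_\pm|\theta\mp\hat\theta_a|\lesssim\delta(\theta).\tag{10}$$

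By Step 2, the first statement holds unless $z=\gamma z_a+O(\delta)$ on $R$ with $|\gamma|>A\delta$. Here $A$ is a large constant, chosen last.

In that case, let $R'$ be an adjacent region of the family. On two fixed relatively open pieces of the common wall, $z$ has opposite signs and size $\gtrsim|\gamma|$. Since $z$ is $O(1)$-Lipschitz and $|\gamma|\lesssim1$, we get $\int_{R'}z_\pm\gtrsim\gamma^2$. This excludes (i), so $z=\gamma'z_b+O(\delta)$ on $R'$.

On the wall, $\gamma z_a-\gamma'z_b=O(\delta)$. Because $z_a$ splits the wall, $b\ne a$ would force $|\gamma|\lesssim\delta$. Thus $b=a$ and $\gamma'=\gamma+O(\delta)$. After finitely many such steps, $z=\gamma z_a+O(\delta)$ on the whole family. Linear independence gives $|\theta-\gamma\theta_a|\lesssim\delta$, which proves (10).

*Step 4: recovering the layer.* The points $\pm\hat\theta_a$ are distinct by rigidity. By (10), there are disjoint sets $N_a^\pm$ such that $|\theta\mp\hat\theta_a|\lesssim\delta$ on $N_a^\pm$, and $D_{B_a}\lesssim\delta$ outside $N_a^+\cup N_a^-$. To obtain disjointness, discard the $\theta$ for which $\delta$ exceeds a small constant; for these, $D_{B_a}\lesssim\delta$ is automatic.

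Apply $D_{B_a}$ to $\Delta C(\cdot,l)$, use (9), and divide by $D_{B_a}(\hat\theta_a)>0$. For every $l$,

$$\Big|\big(\mu(N_a^+)-|\theta_a|^2\big)g_l(\hat\theta_a)+\mu(N_a^-)\,g_l(-\hat\theta_a)\Big|\lesssim\epsilon^{1/6}.$$

Selectivity gives $|\mu(N_a^+)-|\theta_a|^2|\lesssim\epsilon^{1/6}$. Hence the neurons with directions in $N=\bigcup_aN_a^+$ reproduce $K_{\mathcal T}$ to within $O(\epsilon^{1/6})$ in $L^1$. The others contribute a nonnegative kernel, whose mean $\int_{N^c}\bar g^2d\mu$ is $O(\epsilon^{1/6})$ by (1). So the kernel loss is $O(\epsilon^{1/6})$.

Define a matrix $U$ with one row per student neuron. A neuron $\theta$ with direction in $N_a^+$ has the single nonzero entry $|\theta|/|\theta_a|$ in column $a$. The other rows are zero, so $\|U\|_F\lesssim1$. For unit $\theta$, Hölder's inequality gives $\mathbb E\sigma(z)^2\le\bar g^{2/3}(\mathbb Ez^4)^{1/3}\lesssim\bar g^{2/3}$. Therefore

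$$\mathbb E|f_{\mathcal S}^j-Uf_{\mathcal T}^j|^2\lesssim\int\delta^2d\mu+\int_{N^c}\bar g^{2/3}d\mu\lesssim\epsilon^{1/18}.$$

*Step 5: induction on the layer.* Now consider the actual student. Put $\rho_j=\|f_{\mathcal S}^j-U_jf_{\mathcal T}^j\|_{L^2}$, starting from $U_0=I$ and $\rho_0=0$. In student layer $j$, replace the input by $U_{j-1}f_{\mathcal T}^{j-1}$. This changes its features in $L^2$, and hence both losses, by $O(\rho_{j-1})$. Steps 1–4 apply to the modified layer and produce $U_j$ with

$$\ell_K^j+\rho_j\lesssim(\ell_C^j+\rho_{j-1})^{1/36}.$$

Iterating over $j$ proves the theorem. ∎

### 3.5 Connection to Conventional KD

Conventional KD also matches $L$ linear functions of the hidden features, namely the logits. These do not determine the hidden kernel. Multiplying a neuron by $t>0$ and dividing its outgoing weights by $t$ changes the kernel and preserves the logits. So does adding two copies of a neuron with opposite outgoing weights.

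Class centers act as outgoing weights that rule out both operations. They grow with the neuron, and they are nonnegative.

## 4 Ablation of the Assumptions

### 4.1 Effect of Labels

Selectivity cannot be dropped from Theorem 1. Take $d=2$, $x_0=0$ and $s=1$, so that the labels are independent of the input. Let the teacher have three bias-free unit neurons with $w_1+w_2+w_3=0$, and let the student have their negatives.

All class-center coordinates are equal, and $\sum_a\sigma(w_a\cdot x)=\sum_a\sigma(-w_a\cdot x)$. Thus $\ell_C=0$. However, $K_{\mathcal T}(w_1,w_1)=1$ and $K_{\mathcal S}(w_1,w_1)=1/2$, so $\ell_K>0$ by continuity.

### 4.2 Effect of Teacher Width

**Proposition 2.** *For $d=L=2$, $s=1$ and suitable absolute constants $\tau,\eta$, the best factor in Theorem 1 for teachers with at most $k$ neurons is at least $k^{1-o(1)}$.*

*Proof.* Let the two classes be equally likely, with $x_0=\pm e_1$. Use the neurons $(\cos\phi,\sin\phi,b)$ with $|\phi|,|b|\le1/4$. They are uniformly visible, and they are uniformly selective by Proposition 1(a).

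Let $a\ge0$ be smooth and supported in $(-1/4,1/4)$, with $a(0)=1$. First replace the sums over neurons by integrals. Give the teacher the density $a(\phi)a(b)$ and the student the density $(1+\cos p\phi)a(\phi)a(b)$, where $p$ is large. Then

$$\Delta C(x,l)=\int\cos(p\phi)\,a(\phi)\Big[\int\sigma(w_\phi\cdot x+b)\,g_l(w_\phi,b)\,a(b)\,db\Big]d\phi,$$

with $w_\phi=(\cos\phi,\sin\phi)$. The substitution $b'=w_\phi\cdot x+b$ shows that the bracket is smooth in $\phi$, with derivatives of polynomial growth in $x$. Repeated integration by parts gives $\ell_C=O_N(p^{-N})$ for every $N$.

On the other hand,

$$\Delta K(e_2,0)=\int\cos(p\phi)\,a(\phi)\,I(\sin\phi)\,d\phi,\qquad I(t)=\int\sigma(t+b)\sigma(b)a(b)\,db.$$

Since $I''(t)=\sigma(-t)a(-t)$, the function $a(\phi)I(\sin\phi)$ is $C^2$ and piecewise smooth. Its third derivative has a single jump, of size one, at zero. Hence $|\Delta K(e_2,0)|\asymp p^{-4}$. Near this point of $\mathbb R^4$, $\Delta K$ is Lipschitz uniformly in $p$, so $\ell_K\gtrsim p^{-20}$.

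Finally, divide the parameter square into at most $k$ squares of side $O(k^{-1/2})$. For each network, move the mass of each square to its barycenter, and realize it by one rescaled neuron. By Lemma 2, this changes each kernel by $O(1/k)$ in $L^1$, and so changes both losses by $O(1/k)$. With $p=k^{1/N}$ and $N>20$, the ratio $\ell_K/\ell_C$ is $\Omega_N(k^{1-20/N})$. ∎

### 4.3 Effect of Different Layers

**Proposition 3.** *Let $J\ge3$. Every teacher whose last layer is not identically zero has a student of the same depth with $\ell_C^J=0$ and $\ell_K^J>0$.*

*Proof.* Choose a last-layer pre-activation $z$ and a ball on which $z\ge c>0$. Take $L+1$ functions $\sigma(\rho-\|x-x_i\|_1)$, $\rho>0$, with disjoint supports inside this ball. Additional neurons can compute them in two layers and carry them to layer $J-1$.

Some nonzero linear combination $\psi$ of these functions has mean zero on every class and satisfies $|\psi|\le c$. Replace the neuron $\sigma(z)$ by the two neurons

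$$\sigma(z\pm\psi)/\sqrt2=(\sigma(z)\pm\psi)/\sqrt2.$$

At layer $J$, this gives $\Delta K(x,x')=\psi(x)\psi(x')$ and $\Delta C=0$. ∎

The main experiments of [13] apply the loss only at the final layers. Proposition 3 shows that supervising the last layer alone cannot guarantee full kernel transfer for students of unrestricted width. Theorem 3 shows that supervising every layer can.

## 5 Conclusions

The number of landmarks does not limit the rank of the kernel that can be transferred between ReLU layers. Under visibility and selectivity, the class-center loss is equivalent to the full kernel loss up to a polynomial factor, and two classes suffice for almost every teacher.

The results compare objectives and do not show that a particular optimizer reaches small loss. The exponent in Theorem 1 has not been optimized, and the deep bound has only a Hölder rate with a teacher-dependent constant. The sharp exponent of the width and a linear bound for deep networks remain open.
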